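# A short proof and a correction of a matrix characterization of the P-property for the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao and Chen stated that a matrix $M$ has the P-property for a second-order cone $\mathcal K^n$ if and only if $(I-V+VM)x\ne0$ for every generalized Jacobian $V$ of the projection at a point $z$ and every $x\neq0$ sharing a Jordan frame with $z$. We show that the "only if" part is false for every $n\ge3$. The equivalence becomes true when $Mx$ is also required to share the frame, and we prove this by a short connectedness argument. The proof gives the original "if" part under a weaker hypothesis. We also show that the original condition is equivalent to the P-property together with $\langle c,Mc\rangle>0$ for all nonzero boundary points $c$ of the cone. Generalized Jacobians are taken from Miao and Chen's list, which on the axis of the cone consists of the matrices $tI$, $0\le t\le1$.

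*MSC:* 90C33, 26B05

*Keywords:* Second-order cone linear complementarity problem; P-property; Generalized Jacobian; Absolute value equations

## 1. Introduction

Let $n\ge2$, and let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: \|x_2\|\le x_1\}$ be the second-order cone. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem SOCLCP$(M,q)$ asks for an $x$ with

$$x\in\mathcal K^n,\qquad Mx+q\in\mathcal K^n,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

The matrix $M$ has the globally uniquely solvable (GUS) property if (1) has exactly one solution for each $q$.

Over the nonnegative orthant, the GUS property characterizes P-matrices [2]. So does the nonsingularity of $I-D+DM$ for all diagonal $D$ with entries in $[0,1]$, by a theorem of Gabriel and Moré [4]. Gowda, Sznajder and Tao [7] extended the P-property to symmetric cones, where it is necessary for the GUS property but no longer sufficient. Chua and Yi [1] studied a related nonsingularity condition, and Yang and Yuan [11] described the GUS property for $\mathcal K^n$ in linear-algebraic terms.

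Miao and Chen [10] proposed a second-order cone version of the Gabriel–Moré theorem. Write $\partial(z^+)$ for their set of generalized Jacobians of the projection onto $\mathcal K^n$ at $z$, recalled in Section 2. Write $\Omega(z)$ for the set of vectors sharing a Jordan frame with $z$. Their main result [10, Theorem 3.1] asserts that the P-property is equivalent to

$$(I-V+VM)x\ne0\quad\text{for all } z\in\mathbb R^n,\ V\in\partial(z^+),\ 0\ne x\in\Omega(z). \tag{2}$$

Their argument for necessity has six cases, and their argument for sufficiency invokes [4]. We know of no other proof and no earlier correction.

**As printed, this equivalence is false for every $n\ge3$** (Example 3.1), so it cannot be proved in that form. The computation preceding the theorem in [10] assumes that $x$, $Mx$ and $z$ all share a frame, but (2) omits the requirement on $Mx$. We restore it and prove the resulting equivalence (Theorem 3.1), together with the companion criterion of [10, Theorem 3.2]. The restored condition is weaker than (2), so the printed sufficiency statements follow in full. Theorem 3.2 then identifies exactly which matrices satisfy (2).

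The proof uses only the intermediate value theorem and the compactness of the sphere. The P-property says that a certain continuous function is positive on the nonzero vectors $x$ that operator commute with $Mx$. We show that this function has no zero there, that it is positive somewhere, and that it cannot change sign.

Throughout, $x\preceq0$ means $x\in-\mathcal K^n$, and int and bd denote interior and boundary. Section 2 recalls Jordan frames and generalized Jacobians. Section 3 contains the characterizations and counterexamples. Section 4 gives an application to absolute value equations.

## 2. Preliminaries

We recall some standard facts; see [3,7]. The Jordan product is $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$, with identity $e=(1,0)$. Each unit vector $w\in\mathbb R^{n-1}$ gives a *Jordan frame*

$$e_1=\tfrac12(1,-w),\qquad e_2=\tfrac12(1,w),\qquad e_1+e_2=e.$$

Replacing $w$ by $-w$ exchanges $e_1$ and $e_2$. A vector $x$ *has this frame* if $x=\lambda_1e_1+\lambda_2e_2$, that is, if $x_2\in\mathbb Rw$. In that case

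$$\max\{\lambda_1,\lambda_2\}=\lambda_{\max}(x):=x_1+\|x_2\|.$$

Thus $x\preceq0$ if and only if $\lambda_{\max}(x)\le0$. A vector $z$ with $z_2=0$ has every frame, so $\Omega(z)=\mathbb R^n$ for such $z$.

Two vectors $x,y$ *operator commute* if they share a frame, or equivalently if $x_2$ and $y_2$ are linearly dependent. If $x=\sum\lambda_ie_i$ and $y=\sum\mu_ie_i$, then $x\circ y=\sum\lambda_i\mu_ie_i$.

Let $P_i=2e_ie_i^T$ be the orthogonal projection onto $\mathbb Re_i$, and put $P_0=I-P_1-P_2$. When $z_2\ne0$, we use the frame with $w=z_2/\|z_2\|$. In this notation the sets listed in [10, Theorem 2.1] are as follows.

| Position of $z$ | Elements of $\partial(z^+)$ |
|---|---|
| $z_2=0$ | $tI$, $\ t\in[0,1]$ |
| $z_2\ne0$, $z\in\operatorname{int}(-\mathcal K^n)$ | $0$ |
| $z_2\ne0$, $z\in\operatorname{bd}(-\mathcal K^n)$ | $tP_2$, $\ t\in[0,1]$ |
| $z\notin\mathcal K^n\cup(-\mathcal K^n)$ | $P_2+\frac12(1+z_1/\Vert z_2\Vert)P_0$ |
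| $z_2\ne0$, $z\in\operatorname{bd}\mathcal K^n$ | $tP_1+P_2+P_0$, $\ t\in[0,1]$ |
| $z_2\ne0$, $z\in\operatorname{int}\mathcal K^n$ | $I$ |

We take this table as the definition of $\partial(z^+)$. It agrees with Clarke's generalized Jacobian of the projection $z\mapsto z^+$ when $z_2\ne0$ (see [8]), but not when $z_2=0$. We return to this point in Remark 3.2.

Three facts can be read directly from the table.

**(J1)** If $z$ has the frame $e_1,e_2$ and $V\in\partial(z^+)$, then $Ve_i=t_ie_i$ for some $t_1,t_2\in[0,1]$.

**(J2)** For every frame and every $t\in[0,1]$, the pair $(t_1,t_2)=(0,t)$ occurs at $z=-e_1$, and the pair $(t,1)$ occurs at $z=e_2$.

**(J3)** $V\in\partial(z^+)$ if and only if $I-V\in\partial((-z)^+)$.

## 3. Conditions equivalent to the P-property

**Definition 3.1** ([7]). The matrix $M$ has the *P-property* if $x=0$ is the only vector that operator commutes with $Mx$ and satisfies $x\circ Mx\preceq0$.

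Suppose that $x=\sum\lambda_ie_i$, $Mx=\sum\mu_ie_i$ and $z$ share a frame, and let $V\in\partial(z^+)$. By (J1),

$$(I-V+VM)x=\sum_{i=1}^2\big((1-t_i)\lambda_i+t_i\mu_i\big)e_i. \tag{3}$$

We combine this with the scalar fact that underlies the orthant case:

$$\lambda\mu\le0\iff(1-t)\lambda+t\mu=0\ \text{ for some }t\in[0,1]. \tag{4}$$

**Theorem 3.1.** *Let $n\ge2$ and $M\in\mathbb R^{n\times n}$, and let $\partial(z^+)$ be as in Section 2. The following are equivalent.*

**(a)** *$M$ has the P-property.*

**(b)** *$(I-V+VM)x\ne0$ whenever $x\ne0$, the vectors $x,Mx,z$ share a Jordan frame, and $V\in\partial(z^+)$.*

**(c)** *$(M+V(I-M))x\ne0$ for the same $x$, $z$ and $V$.*

**Proof.** Replacing $V$ by $I-V$ turns $I-V+VM$ into $M+V(I-M)$. Hence (b) and (c) are equivalent by (J3).

"(a) ⇒ (b)" If (3) vanishes, then $\lambda_i\mu_i\le0$ for $i=1,2$ by (4). Hence $x\circ Mx\preceq0$, and $x=0$.

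"(b) ⇒ (a)" Let $C$ be the set of nonzero $x$ that operator commute with $Mx$, and put

$$f(x)=\lambda_{\max}(x\circ Mx).$$

The function $f$ is continuous, satisfies $f(\alpha x)=\alpha^2f(x)$, and equals $\max_i\lambda_i\mu_i$ on $C$. We must show that $f>0$ on $C$.

*Step 1: $f$ has no zero on $C$.* Suppose $x\in C$ and $f(x)=0$. Both products $\lambda_i\mu_i$ are nonpositive, so (4) gives $t_1,t_2\in[0,1]$ for which the right side of (3) vanishes. One product is zero, so we may label the frame so that $\lambda_1=0$ or $\mu_2=0$. We may then take $t_1=0$ or $t_2=1$, respectively. By (J2), this contradicts (b).

*Step 2: $f$ is positive somewhere on $C$.* For $t\in[0,1]$ the matrix $(1-t)I+tM$ is invertible. Indeed, a nonzero vector in its kernel would be an eigenvector of $M$, and would violate (b) with $z=0$ and $V=tI$. Therefore

$$u(t)=(1-t)\big((1-t)I+tM\big)^{-1}e$$

is a continuous path from $e$ to $0$. Choose $t\in(0,1)$ such that $u=u(t)$ has $\lambda_{\max}(u)=\frac12$, and write $u=\lambda_1e_1+\frac12e_2$. Since $Mu=\frac{1-t}{t}(e-u)$, the vector $Mu$ has the same frame, with $\mu_2=\frac{1-t}{2t}>0$. Thus $u\in C$ and $f(u)>0$.

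*Step 3: $f$ does not change sign on $C$.* For $\theta\in[0,\pi]$, let

$$W_\theta=\{x\in\mathbb R^n:\ (\cos\theta)\,(Mx)_2=(\sin\theta)\,x_2\}.$$

This subspace is nonzero, since it is defined by $n-1$ linear equations. The set $C$ is the union of the sets $W_\theta\setminus\{0\}$.

If $x,y\in W_\theta\setminus\{0\}$, then one of the segments $[x,y]$ and $[x,-y]$ avoids $0$. Since $f$ is even, Step 1 shows that $f$ is either positive throughout $W_\theta\setminus\{0\}$ or negative throughout it. Consequently the two sets

$$\Theta_\pm=\{\theta\in[0,\pi]:\ \pm f(x)\ge0\text{ for some unit vector }x\in W_\theta\}$$

are disjoint and cover $[0,\pi]$. Both are closed, by compactness of the unit sphere, and $\Theta_+\ne\emptyset$ by Step 2. As $[0,\pi]$ is connected, $\Theta_-=\emptyset$. Hence $f>0$ on $C$. □

The requirement on $Mx$ in (b) cannot be dropped.

**Example 3.1.** For $n\ge3$, let

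$$M=\begin{bmatrix}1&-1&1\\-1&1&1\\-1&-1&1\end{bmatrix}\oplus I_{n-3},\qquad c=(1,1,0,\dots,0)^T.$$

Then $Mc=c\circ Mc=(0,0,-2,0,\dots,0)^T$. For $x=(\xi_1,\dots,\xi_n)^T$ we have

$$\langle x,Mx\rangle=(\xi_1-\xi_2)^2+\xi_3^2+\dots+\xi_n^2.$$

If $x\circ Mx\preceq0$, then its first coordinate $\langle x,Mx\rangle$ is nonpositive, so $x=\alpha c$ for some $\alpha$. Now $\alpha^2(c\circ Mc)\preceq0$ forces $\alpha=0$. Thus $M$ has the P-property.

Take $z=(-1,1,0,\dots,0)^T\in\operatorname{bd}(-\mathcal K^n)$. Then $c\in\Omega(z)$ and $V=P_2=\frac12cc^T\in\partial(z^+)$. Since $Vc=c$ and $VMc=0$,

$$(I-V+VM)c=0.$$

So (2) fails, which disproves [10, Theorem 3.1]. By (J3), the same matrix disproves [10, Theorem 3.2].

The next theorem shows that this is the only way in which a matrix with the P-property can violate (2).

**Theorem 3.2.** *Let $n\ge2$, and let $\partial(z^+)$ be as in Section 2. Then (2) holds if and only if $M$ has the P-property and*

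$$\langle c,Mc\rangle>0\quad\text{for all }0\ne c\in\operatorname{bd}\mathcal K^n. \tag{5}$$

*The same is true with $M+V(I-M)$ in place of $I-V+VM$ in (2).*

**Proof.** The last assertion follows from the first by (J3). For any frame and $V=tP_2$,

$$(I-V+VM)e_2=\big(1-t+2t\langle e_2,Me_2\rangle\big)e_2. \tag{6}$$

By (4), this is nonzero for all $t\in[0,1]$ exactly when $\langle e_2,Me_2\rangle>0$. Also, the nonzero boundary points of $\mathcal K^n$ are the positive multiples of the vectors $e_2$.

"⇒" Condition (2) implies Theorem 3.1(b), and hence the P-property. Taking $z=-e_1$ and using (6) gives (5).

"⇐" Suppose that $(I-V+VM)x=0$ with $0\ne x\in\Omega(z)$. There are three possibilities.

- If $z_2=0$, then $V=tI$ with $t>0$, so $Mx$ is a multiple of $x$. This contradicts Theorem 3.1(b).
- If $z_2\ne0$ and $z\notin-\mathcal K^n$, then $P_0V=sP_0$ with $s>0$. Applying $P_0$ and using $P_0x=0$ gives $P_0Mx=0$. So $Mx$ has the frame of $z$, again contradicting Theorem 3.1(b).
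- If $z_2\ne0$ and $z\in-\mathcal K^n$, then $V=tP_2$ with $t\in[0,1]$. So $x=V(x-Mx)$ is a multiple of $e_2$, contradicting (5) and (6). □

For $n=2$ any two vectors operator commute, so (2) coincides with Theorem 3.1(b) and the printed theorem is correct.

**Remark 3.1.** The error in the necessity argument of [10] is in Case 5, where $Mx$ is expanded in the frame of $z$. There $V=tP_2$ annihilates the range of $P_0$, so the equation says nothing about $P_0Mx$. The sufficiency argument also needs an addition. The theorem of [4] requires all pairs $(t_1,t_2)\in[0,1]^2$, whereas the table supplies only the diagonal and the boundary of this square. Steps 2 and 3 show that these pairs are enough.

That the P-property does not imply (5) can already be seen from the results of Gowda and Song [6] on Lyapunov transformations. Condition (5) also appears in Jeyaraman and Vetrivel's study [9] of the Lipschitzian property. The homotopy $(1-t)I+tM$ in Step 2 is standard, and following a resolvent curve is in the spirit of [11].

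**Remark 3.2.** The proof of (b) ⇒ (a) uses only $z=0,-e_1,e_2$, where every listed matrix belongs to Clarke's generalized Jacobian. That implication, and Example 3.1, therefore remain valid with Clarke's definition.

The implication (a) ⇒ (b) does depend on the convention at $z=0$. To see this, let $n=3$, take the frame with $w=(1,0)$, and put $M=I-8e_1e_2^T$. This is a Stein transformation in the sense of [5]. Let $x\ne0$ operator commute with $Mx$. If $\langle e_2,x\rangle=0$, then $Mx=x$. Otherwise $x_2\in\mathbb Rw$ and $\mu_2=\lambda_2\ne0$. In both cases $x\circ Mx\not\preceq0$, so $M$ has the P-property. However, Clarke's Jacobian at $0$ contains $V=\operatorname{diag}(\frac12,0,\frac12)$, the average of the projections $P_2$ for $w=(0,\pm1)$. Since $Me=(-1,2,0)^T$, we get $(I-V+VM)e=0$, although $e$, $Me$ and $0$ share a frame.

## 4. Application

A monotone matrix, that is, one with $\langle x,Mx\rangle\ge0$ for all $x$, has the GUS property if and only if it has the P-property [7, Theorem 22]. For such matrices, Theorem 3.1(b) therefore characterizes the GUS property. The matrix of Example 3.1 is monotone, so (2) is not necessary for the GUS property.

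We apply this to the equation

$$Ax-|x|=b, \tag{7}$$

where $|x|=2x^+-x$. The result is an amended form of [10, Theorem 4.3(b)], and the change of variables in its proof comes from [10, Theorem 4.1].

**Theorem 4.1.** *Suppose that $\|Ax\|\ge\|x\|$ for all $x\in\mathbb R^n$, and let $\partial(z^+)$ be as in Section 2. Then (7) has a unique solution for every $b$ if and only if $(A-I+2V)x\ne0$ whenever $x\ne0$, the vectors $x,Ax,z$ share a Jordan frame, and $V\in\partial(z^+)$.*

**Proof.** If $Ax_0=x_0\ne0$, both conditions fail. Indeed, $e+\varepsilon x_0$ solves (7) with $b=Ae-e$ for all small $\varepsilon$, and the second condition fails at $x=x_0$, $z=0$, $V=0$.

So assume that $A-I$ is invertible, and put $M=(A+I)(A-I)^{-1}$. Let $u=(A-I)x-b$ and $v=(A+I)x-b$. Then $v=Mu+q$ with $q=2(A-I)^{-1}b$, and (7) reads $v=(v-u)^+$. By Moreau's decomposition, this says that $u$ solves SOCLCP$(M,q)$. Hence (7) is uniquely solvable for every $b$ exactly when $M$ has the GUS property.

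For $y=(A-I)x$ we have $My=(A+I)x$, so

$$\langle y,My\rangle=\|Ax\|^2-\|x\|^2\ge0,\qquad (I-V+VM)y=(A-I+2V)x.$$

Thus $M$ is monotone. Moreover, $y$ and $My$ span the same subspace as $x$ and $Ax$. The result now follows from [7, Theorem 22] and Theorem 3.1. □
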